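# Degrees of Freedom of the Generic Gaussian Interference Channel with State Information at Only Some Transmitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-user real Gaussian interference channel with additive Gaussian states that are as strong as the transmitted signals. Each state is known to some transmitters and to no receiver. Our results hold for almost all constant channel gains. When a single state reaches every receiver, the sum degrees of freedom (DoF) obey a majority rule. They equal the state-free value $K/2$ if at least half of the transmitters know the state, and exactly $(K-1)/2$ if fewer than half, but at least one, know it. More generally, we determine the entire DoF region for any number of states, each reaching an arbitrary set of receivers, provided that the groups of informed transmitters are pairwise equal or disjoint. For arbitrarily overlapping groups, we characterize when the states cost no DoF. If every state reaches every receiver and there are enough uninformed users, we also show that the symmetric DoF equal $1/(2+\rho)$, where $\rho$ is the largest ratio of the size of a set of states to the number of transmitters knowing any of them. Achievability rests on *aligned active interference cancellation*, in which the transmitters cancel just enough of each state to make the remainder align with the multiuser interference.

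## I. Introduction

In an interference channel (IC), several transmitter–receiver pairs share one medium. For two users and Gaussian noise, Han–Kobayashi coding [1] comes within one bit of capacity [2]. For $K$ fully connected users, the sum degrees of freedom (DoF) are at most $K/2$ [3]. Interference alignment attains this bound for time-varying gains [4] and for almost all constant real gains [5], [6]. An exceptional set is unavoidable, since rational gains give strictly less when $K\ge3$ [7].

Receivers may also suffer interference from outside the network. When a transmitter knows this interference, it is modeled as a channel state [8]. Costa [9] showed that such a state costs a single Gaussian link nothing, and Erez, Shamai, and Zamir [10] obtained the same result by modulo precoding. Zhang, Jiang, and Cui [11] considered two base stations that both learn the signal of a neighboring cell. They proposed *active interference cancellation*, which spends transmit power on a signal opposing the state. They left the case of different knowledge levels at the transmitters for future work. Later papers found conditions under which two fully informed transmitters attain or approach state-free rates [12]–[14].

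Less is known when some transmitters are uninformed, although a neighboring cell will typically share its signal with only a few base stations. An informed helper can clean one receiver [15], [16]. In the parallel network of [17], a helper facing independent strong states serves the receivers in turn. Even a common state presents a difficulty: a signal that cancels it at one receiver arrives with the wrong gain at the others. With generic gains, $m$ informed transmitters can null the state at only $m$ receivers. The DoF obtained in this way do not grow with $K$.

In this paper, we show that one informed transmitter can protect any number of receivers. For almost all gains, we prove the following.

1. If one state reaches all receivers and is known to $m\ge1$ transmitters, the sum DoF are $K/2$ for $m\ge K/2$ and $(K-1)/2$ otherwise (Corollary 2).
2. If the groups that know the different states are pairwise equal or disjoint, the DoF region is an explicit polytope (Theorem 2).
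3. For every knowledge pattern, $K/2$ DoF are achievable if and only if each state is known either to at least half of the transmitters or to the transmitter of every receiver it reaches (Corollary 1).
4. Suppose that $L$ states reach all receivers and are known to arbitrary groups comprising $m$ transmitters in total. For $K\ge2m+L$, we determine the symmetric DoF exactly (Corollary 3).

The converses allow noncausal state knowledge. The schemes use only the current state symbols.

We build on the monomial constellations of [5] and the modulo precoding of [10]. Related uses of alignment with several cooperating antennas appear for compound broadcast channels [18], [19] and for transmitters that share messages [20]. The partial fractions of Section VI resemble cross-subspace alignment [21]. The outer bound is in the spirit of those in [16], [17], [22]. The new step is to write the gains as functions of an auxiliary real number, so that an unstructured Gaussian state and its cancellation signal together look like aligned interference.

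Section II gives the model and Section III the outer bound. Section IV develops the coding tools. Sections V and VI treat clustered and overlapping state information, respectively. Section VII evaluates the results, and Section VIII concludes.

## II. Channel Model

There are $K\ge2$ users and $L\ge 1$ states. In each channel use, receiver $k$ observes
$$
Y_k=\sum_{j=1}^K h_{kj}X_j+\sum_{\ell=1}^L g_{k\ell}S_\ell+Z_k. \tag{1}
$$
The states $S_\ell\sim\mathcal N(0,P)$ and noises $Z_k\sim\mathcal N(0,1)$ are mutually independent and memoryless. The real matrices $\mathbf H=(h_{kj})$ and $\mathbf G=(g_{k\ell})$ are constant and known to all terminals. Constant factors in the state powers are absorbed in $\mathbf G$.

State $\ell$ *reaches* a set $\mathcal R_\ell$ of receivers, with $g_{k\ell}=0$ for $k\notin\mathcal R_\ell$. It is *known* to a nonempty set $\mathcal T_\ell$ of transmitters. "Almost all gains" refers to Lebesgue measure on all the $h_{kj}$ and on the $g_{k\ell}$ with $k\in\mathcal R_\ell$. The Gaussian model of [11] has $K=2$, $L=1$, and $\mathcal R_1=\mathcal T_1=\{1,2\}$.

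The messages $W_j$ are uniform, have rates $R_j$, and are independent of each other and of the states. Encoder $j$ maps $W_j$ and $(S_\ell^n:j\in\mathcal T_\ell)$ to a codeword with $\|X_j^n\|^2\le nP$. Decoder $k$ estimates $W_k$ from $Y_k^n$. Rates are achievable if the average error probability can be made to vanish as $n\to\infty$.

**Definition 1.** The DoF region $\mathcal D$ is the closure of the set of $d\in\mathbb R_+^K$ for which the rates $R_k=\frac{d_k}{2}\log P$ are achievable for all sufficiently large $P$. The sum DoF are $d_\Sigma=\max_{d\in\mathcal D}\sum_kd_k$. The symmetric DoF are $d_{\rm sym}=\max\{x:(x,\dots,x)\in\mathcal D\}$.

We write $d(\mathcal A)=\sum_{k\in\mathcal A}d_k$, and similarly $R(\mathcal A)$. For a set $\Lambda$ of states, let $\mathcal T(\Lambda)=\bigcup_{\ell\in\Lambda}\mathcal T_\ell$. Sets used as subscripts select subvectors and submatrices. Logarithms are binary.

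## III. Outer Bound

All our converses follow from one inequality.

**Theorem 1.** *Assume that the direct gains are nonzero. Let $\Lambda$ be a possibly empty set of states, let $\mathcal T\supseteq\mathcal T(\Lambda)$, and let $\mathcal A$ be a set of users disjoint from $\mathcal T$. If $[\mathbf H_{\mathcal A\mathcal T}\ \ \mathbf G_{\mathcal A\Lambda}]$ is square and invertible, then every $d\in\mathcal D$ satisfies*
$$
d(\mathcal T)+d(\mathcal A)\le|\mathcal T|. \tag{2}
$$

*Proof.* We omit the superscript $n$. Constants in $O(n)$ do not depend on $P\ge1$. Let $E$ consist of the states outside $\Lambda$ and the messages outside $\mathcal A\cup\mathcal T$. The Gaussian entropy bound and the chain rule give
$$
\begin{aligned}
\tfrac{n|\mathcal A|}{2}\log P+O(n)\ \ge\ &I(W_{\mathcal A};Y_{\mathcal A}|E)+I(S_\Lambda;Y_{\mathcal A}|E,W_{\mathcal A})\\
&+I(W_{\mathcal T};Y_{\mathcal A}|E,W_{\mathcal A},S_\Lambda).
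\end{aligned}
$$
By Fano's inequality, the first term on the right is at least $nR(\mathcal A)-o(n)$.

The pair $(E,W_{\mathcal A})$ determines all inputs outside $\mathcal T$. Subtracting them from $Y_{\mathcal A}$ and inverting the matrix yields $X_j+\tilde Z_j$ for $j\in\mathcal T$ and $S_\ell+\hat Z_\ell$ for $\ell\in\Lambda$. The new noises are Gaussian with fixed positive variances. Since the states are independent, the second term is at least
$$
\sum_{\ell\in\Lambda}I(S_\ell;S_\ell+\hat Z_\ell)\ge\tfrac{n|\Lambda|}{2}\log P-O(n).
$$

Since the messages are independent, the third term is at least $\sum_{j\in\mathcal T}I(W_j;X_j+\tilde Z_j|S)$, where $S$ denotes all states. Multiplying a Gaussian noise variance by $\alpha>1$ lowers such a mutual information by at most $\frac n2\log\alpha$, because the output entropy cannot decrease. The $j$th summand is therefore at least
$$
I(W_j;h_{jj}X_j+Z_j|S)-O(n)\ge I(W_j;Y_j)-O(n).
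$$
Applying Fano's inequality again, and using $|\mathcal A|-|\Lambda|=|\mathcal T|$, we obtain
$$
R(\mathcal T)+R(\mathcal A)\le\tfrac{|\mathcal T|}{2}\log P+O(1).\qquad\blacksquare
$$

Taking $\Lambda=\emptyset$, $\mathcal T=\{j\}$, and $\mathcal A=\{i\}$ recovers, for $h_{ij}\neq0$, the state-free bound
$$
d_i+d_j\le1,\qquad i\ne j. \tag{3}
$$

## IV. Aligned Active Interference Cancellation

In this section, we describe the idea informally and then state the two lemmas used by both coding schemes.

### A. Main Idea

Suppose that there is one state and that only transmitter 1 knows it. For any real $\theta$, the channel can be rewritten as
$$
Y_k=\sum_{j\ge2}h_{kj}X_j+(h_{k1}-\theta g_{k1})X_1+g_{k1}(S_1+\theta X_1)+Z_k.
$$
Real interference alignment provides a constellation $\mathcal V$ that occupies half a DoF and is nearly closed under addition. We can make it nearly invariant under multiplication by the $g_{k1}$, the $h_{k1}-\theta g_{k1}$, and the cross gains $h_{kj}$ with $j\ge2$. We do not require invariance under $h_{k1}$ itself.

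Generically, $\theta$ is algebraically independent of these multipliers, so $\mathcal V+\theta\mathcal V$ fills the signal space. The state can then be approximated as $v+\theta v'$ with $v,v'\in\mathcal V$. Transmitter 1 sends $X_1=-v'$, which puts both $X_1$ and $S_1+\theta X_1$ essentially in $\mathcal V$. At every other receiver, the state and its cancellation signal fall into the half of the space already occupied by interference. Each of the other $K-1$ users thus retains half a DoF.

### B. Signal Sets

Each scheme uses a real parameter vector $\omega=(\theta,\varphi,\delta_1,\dots,\delta_K)$. Here $\varphi$ is a nonempty finite list of alignment parameters, and $\delta_k$ is an effective direct gain.

Call $\omega$ *good* if, for every finite family $f_1,\dots,f_J$ of linearly independent polynomials with rational coefficients, there is $c\in(0,1]$ such that
$$
\Big|\sum_{i=1}^Jz_if_i(\omega)\Big|\ge c\|z\|_\infty^{-J}
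\qquad\text{for all }z\in\mathbb Z^J\setminus\{0\}. \tag{4}
$$
In particular, no nonzero rational polynomial vanishes at a good point.

We use the following theorem of Kleinbock and Margulis [23]. Suppose that $1,u_1,\dots,u_s$ are real analytic and linearly independent over $\mathbb R$ on a connected open set. Then, at almost every point and for every $\epsilon>0$, the inequality $|z_0+\sum_i z_iu_i|\le\|z\|_\infty^{-s-\epsilon}$ has only finitely many nonzero integer solutions. Applying this to the ratios $f_i/f_1$ with $\epsilon=1$, for each of the countably many families, shows that almost every $\omega$ is good.

Fix a good $\omega$ and positive integers $N,D$. Polynomials that appear in signals are evaluated at $\omega$. Let $M$ be the number of monomials in $\varphi$ of total degree at most $D$. Let $\mathcal M(a)$ consist of their products with $1,\theta,\dots,\theta^{a-1}$, so that $|\mathcal M(a)|=aM$. Set
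$$
q=\big\lfloor P^{1/(2NM+2)}\big\rfloor,\qquad \Delta=q^{NM-1}.
$$
Then $\sqrt P=\Theta(\Delta q^2)$, so inputs of size $O(\Delta q)$ meet the power constraint for large $P$.

From now on, constants in $O(\cdot)$ may depend on everything fixed so far, but not on $P$. The symbol $c_0$ denotes integer constants that depend on neither $P$ nor $D$. We use two conventions.

- A polynomial in $(\theta,\varphi)$ is *$a$-aligned* if it has integer coefficients of size $O(q)$, degree less than $a$ in $\theta$, and degree at most $D+c_0$ in $\varphi$.
- We write $U\doteq V$ if $U-V$ is the sum of a variable bounded by $O(1)$ and a discrete variable of entropy at most $c_0\log q+O(1)$. This relation is preserved by fixed linear combinations.

Let $S_\ell'=S_\ell\bmod\Delta q$. The integer $\lfloor S_\ell/(\Delta q)\rfloor$ has second moment $O(q^2)$, and hence entropy at most $\log q+O(1)$. Thus $S_\ell\doteq S_\ell'$. The encoders will use only the $S_\ell'$.

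The first lemma lets a transmitter replace a known real number by a polynomial.

**Lemma 1.** *Fix $NM$ distinct monomials in the coordinates of $\omega$, and a constant $C$. There is a set of $O(q)$ points $t\in[-C\Delta q,C\Delta q]$ such that every $s$ in this interval can be written as*
$$
s=t+\Delta f+e,\qquad |e|\le1,
$$
*with $t$ in the set and $f$ an integer combination of the monomials whose coefficients have magnitude less than $q$. In particular, $s\doteq\Delta f$ when $s$ is random.*

### C. Achievable Degrees of Freedom

Fix integers $0\le N_k\le N$. A *message polynomial* $x_k$ is a combination of $\mathcal M(N_k)$ with coefficients in $\{0,\dots,q-1\}$. The inputs have the form
$$
X_k=\Delta\pi_kx_k+C_k. \tag{5}
$$
Here $\pi_k$ is a fixed real number. The cancellation signal $C_k=O(\Delta q)$ depends only on the current states known to transmitter $k$.

**Lemma 2.** *Suppose that, for every $D$ and all large $P$, there are cancellation signals such that, however the message polynomials are chosen,*
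$$
Y_k-Z_k\doteq\Delta\delta_kx_k+\Delta\iota_k+B_k,\qquad k=1,\dots,K. \tag{6}
$$
*Here $\iota_k$ is $(N-N_k)$-aligned, and $B_k=O(\Delta q)$ depends only on the current states known to transmitter $k$. Then $(N_1/N,\dots,N_K/N)\in\mathcal D$.*

Both lemmas are proved in Appendix A. It remains to design cancellation signals that produce (6).

## V. The Gaussian IC with Clustered State Information

In this section, we determine the entire DoF region for a broad class of knowledge patterns and derive two consequences.

### A. Degrees of Freedom Region

Call state $\ell$ *free* if $\mathcal R_\ell\subseteq\mathcal T_\ell$ or $|\mathcal T_\ell|\ge K/2$. The state information is *clustered* if the sets $\mathcal T_\ell$ of the nonfree states are pairwise equal or disjoint. Each such set $\mathcal T$ is a *cluster*. Its states are the nonfree states with $\mathcal T_\ell=\mathcal T$. No restriction is placed on how the groups of the free states overlap.

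A set $\mathcal A$ of users outside a cluster $\mathcal T$ is *exposed* to $\mathcal T$ if $|\mathcal A|>|\mathcal T|$ and some $|\mathcal A|-|\mathcal T|$ of its receivers can be matched to distinct states of the cluster that reach them. If the cluster has $L_{\mathcal T}$ states that reach all receivers, this simply means
$$
|\mathcal T|<|\mathcal A|\le|\mathcal T|+L_{\mathcal T}.
$$

**Theorem 2.** *Suppose that the state information is clustered. For almost all gains, $\mathcal D$ is the set of $d\in\mathbb R_+^K$ satisfying*
$$
\begin{aligned}
d_i+d_j&\le1 &&\text{for all }i\ne j,\\
d(\mathcal T)+d(\mathcal A)&\le|\mathcal T| &&\text{for every cluster }\mathcal T\text{ and every }\mathcal A\text{ exposed to }\mathcal T.
\end{aligned} \tag{7}
$$

*Remark 1.* The proof is given in Appendix B. Each cluster selects a basis among the outside receivers, favoring those with large DoF. Its gains to these receivers are represented as polynomials in $\theta$. Their degrees are low enough to keep the cluster's messages aligned and high enough to let it steer its states into the interference spaces. Every other outside receiver sees a linear combination of the resulting signals, and the coefficients of that combination are included in the alignment.

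### B. When the States Cost Nothing

The next result does not assume clustered state information.

**Corollary 1.** *For almost all gains, the following holds. If every state is free, then $\mathcal D$ is the state-free region (3), and $d_\Sigma=K/2$. Otherwise, $d_\Sigma\le(K-1)/2$.*

*Proof.* The first statement is Theorem 2 with no clusters.

For the second, take a nonfree state $\ell$ and put $m=|\mathcal T_\ell|<K/2$. Given $d\in\mathcal D$, let $\mathcal A$ consist of one user in $\mathcal R_\ell\setminus\mathcal T_\ell$ and the $m$ other users outside $\mathcal T_\ell$ with the largest DoF. Theorem 1 with $\Lambda=\{\ell\}$ gives $d(\mathcal T_\ell)+d(\mathcal A)\le m$. Each of the remaining $K-2m-1$ users has no more DoF than some member of $\mathcal A$, and hence at most $1/2$ by (3). The total is at most $(K-1)/2$. $\blacksquare$

For example, if every receiver has its own state, it suffices that each transmitter know the state at its own receiver.

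### C. States That Reach All Receivers

**Corollary 2.** *Suppose that all $L$ states reach all receivers and are known to the same $m$ transmitters. Put $r=\min\{K-m,\,m+L\}$. For almost all gains,*
$$
d_\Sigma=
\begin{cases}
K/2,& r\le m,\\
(K+m-r)/2,& m<r\le2m,\\
m(K-m)/r,& r>2m.
\end{cases} \tag{8}
$$
*In particular, for a single state,*
$$
d_\Sigma=
\begin{cases}
K/2,& m\ge K/2,\\
(K-1)/2,& 1\le m<K/2.
\end{cases} \tag{9}
$$

*Proof.* If $r\le m$, all states are free. Otherwise, let $\mathcal T$ be the informed set, $\mathcal U$ its complement, and $u=K-m$. Averaging (7) over the subsets of $\mathcal U$ of sizes $r$ and $2$ gives
$$
d(\mathcal T)+\frac ru\,d(\mathcal U)\le m,\qquad d(\mathcal U)\le\frac u2.
$$
These imply both $d_\Sigma\le m+(u-r)/2$ and $d_\Sigma\le mu/r$.

If $r\le2m$, give zero DoF to $r-m$ informed users and $1/2$ to every other user. If $r>2m$, give zero to every informed user and $m/r$ to every other user. These points satisfy (7) and attain the respective bounds. $\blacksquare$

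*Remark 2.* If no transmitter knew the single state, every rate would stay bounded as $P$ grows. By (9), the first informed transmitter restores $(K-1)/2$ DoF. Informing more transmitters adds nothing to the sum until half of them are informed.

## VI. The Gaussian IC with Overlapping State Information

We now allow arbitrary sets $\mathcal T_\ell$ and assume that every state reaches every receiver. Let $m$ be the number of transmitters that know at least one state. We call the other users *uninformed*. The scheme of this section divides the cancellation of each state among the transmitters that know it.

**Theorem 3.** *For almost all gains, the following holds. Let $0\le x\le1/2$ and $0\le d_k\le x$ for all $k$. Then $d\in\mathcal D$ if*
$$
\sum_{j\in\mathcal T(\Lambda)}(1-x-d_j)\ge|\Lambda|\,x
\qquad\text{for every set }\Lambda\text{ of states}. \tag{10}
$$
*If $K\ge2m+L$ and every uninformed user has $d_k=x$, then (10) is also necessary.*

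*Proof.* For necessity, apply Theorem 1 with $\mathcal T=\mathcal T(\Lambda)$ and any set $\mathcal A$ of $|\mathcal T(\Lambda)|+|\Lambda|$ uninformed users.

For achievability, decreasing $x$ and $d$ preserves (10). We may therefore assume $x=N_0/N$ and $d_j=N_j/N$ with integer numerators. By (10) and the integral max-flow theorem, there are nonnegative integers $n_{\ell j}$, equal to zero unless $j\in\mathcal T_\ell$, such that
$$
\sum_jn_{\ell j}=N_0,\qquad \sum_\ell n_{\ell j}\le N-N_0-N_j.
$$
Choose pairwise disjoint sets $\mathcal Z_{\ell j}\subset\mathbb Z$ of sizes $n_{\ell j}$, and define
$$
a_{\ell j}=\sum_{\zeta\in\mathcal Z_{\ell j}}\frac1{\theta-\zeta},\qquad
\pi_j=\prod_\ell\prod_{\zeta\in\mathcal Z_{\ell j}}(\theta-\zeta),\qquad
\sigma_\ell=\prod_j\prod_{\zeta\in\mathcal Z_{\ell j}}(\theta-\zeta).
$$
Thus $\deg\sigma_\ell=N_0$ and $\deg\pi_j\le N-N_0-N_j$.

*Parameters.* Put $\tilde h_{kj}=h_{kj}-\sum_\ell g_{k\ell}a_{\ell j}$. Then (1) becomes
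$$
Y_k-Z_k=\sum_j\tilde h_{kj}X_j+\sum_\ell g_{k\ell}\tilde S_\ell,
\qquad
\tilde S_\ell=S_\ell+\sum_ja_{\ell j}X_j. \tag{11}
$$
Let $\varphi$ list the $g_{k\ell}$ and the $\tilde h_{kj}$ with $k\ne j$, and set $\delta_k=\tilde h_{kk}\pi_k$. For noninteger $\theta$, the map from the gains to $(\varphi,\delta)$ is linear and invertible. By Fubini's theorem, almost all gains admit a $\theta$ for which $\omega$ is good.

*Encoding.* Let $\kappa$ be a fixed positive integer, specified below. Every transmitter in $\mathcal T_\ell$ applies Lemma 1, with the monomials $\mathcal M(N)$, to $\sigma_\ell S_\ell'/\kappa$. They all obtain the same polynomial $f_\ell$. Expanding in partial fractions with respect to $\theta$,
$$
S_\ell\doteq\Delta\frac{\kappa f_\ell}{\sigma_\ell}
=\Delta\Big(v_\ell+\sum_j\sum_{\zeta\in\mathcal Z_{\ell j}}\frac{\eta_\zeta}{\theta-\zeta}\Big).
$$
Here $\deg_\theta v_\ell<N-N_0$, and each $\eta_\zeta$ is a polynomial in $\varphi$.

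Transmitter $j$ knows $\eta_\zeta$ for every root $\zeta$ of $\pi_j$. It computes the interpolating polynomial $w_j$, of degree less than $\deg\pi_j$ in $\theta$, with $w_j(\zeta)=-\eta_\zeta$ at these roots. If there are no roots, $w_j=0$. It then sends
$$
X_j=\Delta(\pi_jx_j+w_j).
$$
The expansion and the interpolation are fixed rational linear operations on the coefficients. We choose $\kappa$ to clear their denominators. Then $v_\ell$ and $X_j/\Delta$ are $(N-N_0)$-aligned.

*Received signals.* Substitution gives
$$
\tilde S_\ell\doteq\Delta\Big(v_\ell+\sum_j\sum_{\zeta\in\mathcal Z_{\ell j}}
\frac{\pi_jx_j+w_j+\eta_\zeta}{\theta-\zeta}\Big).
$$
Each numerator vanishes at $\theta=\zeta$, so the expression in parentheses is an $(N-N_0)$-aligned polynomial. Since $N_k\le N_0$, equation (11) has the form (6) with $B_k=\Delta\tilde h_{kk}w_k$. Lemma 2 completes the proof. There are countably many rational choices of $(x,d)$, so one null set of gains covers them all. $\blacksquare$

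Define the *load* of the knowledge pattern as
$$
\rho=\max_{\Lambda\ne\emptyset}\frac{|\Lambda|}{|\mathcal T(\Lambda)|}.
$$

**Corollary 3.** *Suppose that every state reaches every receiver and $K\ge2m+L$. For almost all gains,*
$$
d_{\rm sym}=\frac1{2+\rho},
\qquad
0\le d_\Sigma-\frac{K-m}{\max\{2,1+\rho\}}\le m.
$$

*Proof.* When all $d_j=x$, condition (10) reads $x\le1/(2+\rho)$. Together with (3), this gives $d_{\rm sym}$.

When the informed users have zero DoF, (10) reads $x\le1/(1+\rho)$. This gives the lower bound on $d_\Sigma$. For the upper bound, take a maximizing $\Lambda$ and average (2) and (3) over sets of uninformed users. Their mean DoF are at most $\min\{1/2,1/(1+\rho)\}$, and each informed user has at most one DoF. $\blacksquare$

## VII. Numerical Results

Table I evaluates (8) for $K=12$. The last column is a benchmark that nulls the states at $m$ uninformed receivers, silences the other uninformed users, and applies alignment and precoding to the remaining $2m$ users.

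**Table I.** Sum DoF for twelve users when $m$ transmitters know all $L$ states.

| $m$ | $L=1$ | $L=2$ | $L=4$ | $L\ge10$ | Nulling benchmark |
|---|---|---|---|---|---|
| 1 | 11/2 | 11/3 | 11/5 | 1 | 1 |
| 2 | 11/2 | 5 | 10/3 | 2 | 2 |
| 3 | 11/2 | 5 | 27/7 | 3 | 3 |
| 5 | 11/2 | 5 | 5 | 5 | 5 |
| 6 | 6 | 6 | 6 | 6 | 6 |

The benchmark is optimal when the states are numerous. With one state and one informed transmitter, aligned cancellation improves on it by the factor $(K-1)/2$.

For an overlapping pattern, take $K\ge7$ and three states known to $\{1\}$, $\{1,2\}$, and $\{2\}$. Then $\rho=3/2$ and $d_{\rm sym}=2/7$. If the middle state is known to transmitter 1 alone, then $\rho=2$ and $d_{\rm sym}=1/4$. Sharing the cancellation of a state can therefore strictly increase the DoF.

## VIII. Conclusion

For almost all gains, we determined the DoF region of the $K$-user Gaussian IC with clustered state information. For overlapping knowledge, we found when the states cost nothing, and we obtained the symmetric DoF when the states reach all receivers and $K\ge2m+L$. Combined with alignment, active interference cancellation lets one informed transmitter limit the cost of one common state to half a DoF for the whole network.

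The full region for arbitrary overlapping knowledge remains open. Like other real alignment schemes, ours require exact knowledge of the gains and are asymptotic in the power. Their value at moderate power is a separate question.

## Appendix A: Proofs for Lemmas 1 and 2

*Proof of Lemma 1.* We use Ruzsa's covering argument [24]. Consider the $q^{NM}$ numbers $\Delta f$, where $f$ has coefficients in $\{0,\dots,q-1\}$. By (4), they are separated by at least $c\Delta q^{-NM}=c/q$. The union $\mathcal E$ of the intervals $[\Delta f,\Delta f+c/q)$ therefore has measure $c\Delta$. It lies in an interval of length $O(\Delta q)$.

Choose a maximal set of points $t\in[-C\Delta q,C\Delta q]$ for which the translates $t+\mathcal E$ are disjoint. Comparing measures shows that there are $O(q)$ of them. For each $s$ in the interval, maximality implies that $s+\mathcal E$ meets some $t+\mathcal E$. Hence $s\in t+\mathcal E-\mathcal E$, which is the required representation. We fix the representation by taking the first admissible pair $(t,f)$ in a fixed order. $\blacksquare$

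*Proof of Lemma 2.*

*Encoding.* Transmitter $k$ applies Lemma 1 to $B_k$ with the $NM$ monomials in $\delta_k\mathcal M(N_k)\cup\mathcal M(N-N_k)$. This gives
$$
B_k\doteq\Delta(\delta_k\alpha_k+\beta_k),
$$
where $\alpha_k$ is a combination of $\mathcal M(N_k)$ and $\beta_k$ is $(N-N_k)$-aligned. Let $U_1,\dots,U_K$ be uniform message polynomials, independent of each other and of the states. Set
$$
x_k=(U_k-\alpha_k)\bmod q,
$$
with the reduction taken coefficientwise. This creates a memoryless IC with inputs $U_k$. Independent random codebooks, with interference treated as noise, achieve the rates $I(U_k;Y_k)$ simultaneously.

*Rate analysis.* By (6),
$$
Y_k=\Delta F_k+T_k+O(1)+Z_k,
\qquad
F_k=\delta_k(x_k+\alpha_k)+\iota_k+\beta_k,
$$
where $T_k$ is discrete and $H(T_k)\le c_0\log q+O(1)$. The polynomial $F_k$ determines $U_k$: take its coefficient of $\delta_k$ and reduce modulo $q$.

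Let $M'$ be the number of monomials in $\varphi$ of degree at most $D+c_0$. Then $F_k$ uses a fixed set of at most $NM'$ monomials, with integer coefficients of size $O(q)$. By (4), distinct candidates for $F_k$ give values of $\Delta F_k$ separated by $\Omega(\Delta q^{-NM'})$.

Given $(Y_k,T_k,\lfloor Z_k\rfloor)$, the value $\Delta F_k$ lies in a known interval of length $O(1)$. This leaves $O(q^{N(M'-M)+1})$ candidates. Since $H(\lfloor Z_k\rfloor)$ is finite,
$$
I(U_k;Y_k)\ge\big[N_kM-N(M'-M)-1-c_0\big]\log q-O(1).
$$
Divide by $\frac12\log P=(NM+1)\log q+O(1)$ and let $P\to\infty$. Then let $D\to\infty$, so that $M\to\infty$ and $M'/M\to1$. The resulting lower bound tends to $N_k/N$. $\blacksquare$

## Appendix B: Proof for Theorem 2

### A. A Lemma on Polynomial Matrices

The following fact belongs to the theory of minimal polynomial bases [25]. We prove the form that we need directly.

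**Lemma 3.** *Let $r>m$. Let $a_1,\dots,a_r$ and $b_1,\dots,b_m$ be integers with $1\le a_i\le b_j\le N$ for all $i,j$ and $\sum_i a_i=\sum_jb_j$. Let $\mathbf p$ be the $r\times m$ matrix whose entry $p_{ij}$ is a polynomial in $\theta$ of degree $b_j-a_i$ with independent indeterminate coefficients. Let $\mathbb F$ be the field generated over $\mathbb Q$ by these coefficients, and let $\mathcal P_a$ be the space of polynomials in $\mathbb F[\theta]$ of degree less than $a$.*

*Then $\mathbf p$ has rank $m$. Moreover, there is an $(r-m)\times r$ matrix $\boldsymbol\nu$ over $\mathbb F[\theta]$, of rank $r-m$, such that $\boldsymbol\nu\mathbf p=0$ and $v\mapsto\boldsymbol\nu v$ maps $\bigoplus_i\mathcal P_{N-a_i}$ onto $\mathcal P_N^{\,r-m}$.*

*Proof.* We first show that the map on row vectors
$$
\Phi:\bigoplus_i\mathcal P_{a_i}\to\bigoplus_j\mathcal P_{b_j},\qquad y\mapsto y\mathbf p,
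$$
is bijective. The two dimensions agree, so it suffices to find one specialization of the coefficients for which $\Phi$ is injective.

Write $\bar a_i=a_1+\dots+a_i$ and $\bar b_j=b_1+\dots+b_j$, with $\bar a_0=\bar b_0=0$. Since $a_i\le b_j$, each index $i$ is of exactly one of two kinds.

- It lies *inside* a block $j$, meaning $\bar b_{j-1}\le\bar a_{i-1}<\bar a_i\le\bar b_j$. Set $p_{ij}=\theta^{\bar a_{i-1}-\bar b_{j-1}}$.
- It *straddles* a unique boundary $j$, meaning $\bar a_{i-1}<\bar b_j<\bar a_i$. Set $p_{ij}=\theta^{b_j-a_i}$ and $p_{i,j+1}=1$.

Set all other entries to zero, and suppose that $y\mathbf p=0$.

We claim that an index $i$ straddling boundary $j$ has $\deg y_i<\bar a_i-\bar b_j$. By induction on $j$, all other terms in the $j$th equation have degree less than $\bar a_{i-1}-\bar b_{j-1}$. The same must hold for $\theta^{b_j-a_i}y_i$, which proves the claim.

Now take $j=m,m-1,\dots,1$. No index straddles boundary $m$, and for $j<m$ the term straddling boundary $j$, if any, vanishes by the preceding step. By the claim, the remaining terms of equation $j$ occupy disjoint ranges of degrees, so they all vanish. Hence $y=0$, and $\Phi$ is bijective for the original $\mathbf p$.

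Next, $y\mapsto y\mathbf p$ maps $\bigoplus_i\mathcal P_{a_i+1}$ into $\bigoplus_j\mathcal P_{b_j+1}$, with a kernel of dimension at least $r-m$. Take $r-m$ independent kernel vectors as the rows of $\boldsymbol\nu$. For each row, form the vector whose $i$th entry is the coefficient of $\theta^{a_i}$ in position $i$. These vectors are independent, since otherwise a nonzero combination of the rows would lie in $\ker\Phi$. Thus $\boldsymbol\nu$ has rank $r-m$ over $\mathbb F(\theta)$. It maps $\bigoplus_i\mathcal P_{N-a_i}$ into $\mathcal P_N^{\,r-m}$.

Finally, let $e_j$ be the $j$th unit row vector. There are $y,y'\in\bigoplus_i\mathcal P_{a_i}$ with $y\mathbf p=e_j$ and $y'\mathbf p=\theta^{b_j-1}e_j$. In particular, $\mathbf p$ has rank $m$. Any $v\in\bigoplus_i\mathcal P_{N-a_i}$ with $\boldsymbol\nu v=0$ therefore equals $\mathbf pz$ for some $z\in\mathbb F(\theta)^m$. Then $z_j=yv$ is a polynomial, and $\theta^{b_j-1}z_j=y'v$ has degree at most $N-2$. Hence $z_j\in\mathcal P_{N-b_j}$. The image of $v\mapsto\boldsymbol\nu v$ thus has dimension at least
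$$
\sum_i(N-a_i)-\sum_j(N-b_j)=(r-m)N.\qquad\blacksquare
$$

### B. Converse

Let $\mathcal A$ be exposed to a cluster $\mathcal T$, and let $\Lambda$ be the set of matched states. The square matrix $[\mathbf H_{\mathcal A\mathcal T}\ \ \mathbf G_{\mathcal A\Lambda}]$ has a perfect matching among its unconstrained entries. Its determinant is therefore a nonzero polynomial in the gains. Theorem 1 and (3) give (7) for almost all gains.

### C. Achievability

Rational points with positive coordinates are dense in the polytope (7), and there are countably many of them. It suffices to treat one such point, $d_k=N_k/N$. We use (5) with $\pi_k=1$ and $\delta_k=h_{kk}$. We discard the null set on which some submatrix of $[\mathbf H\ \ \mathbf G]$ has less than its generic rank.

*Step 1: A basis of receivers.* Fix a cluster $\mathcal T$ with $m$ transmitters and set of states $\Lambda$. Let $\mathcal U$ be its complement. For $k\in\mathcal U$, put
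$$
\gamma_k=[\mathbf H_{k\mathcal T}\ \ \mathbf G_{k\Lambda}].
$$
Scan $\mathcal U$ in order of decreasing $N_k$, keeping each row that is independent of those already kept. Let $\mathcal A$ be the resulting set and $r=|\mathcal A|$. For $k\in\mathcal U\setminus\mathcal A$,
$$
\gamma_k=\sum_{i\in\mathcal A}\lambda_{ki}\gamma_i,
\qquad \lambda_{ki}=0\ \text{ unless }N_i\ge N_k. \tag{12}
$$

The states of the cluster are not free, so $|\mathcal U|>m$ and they reach $\mathcal U$. Hence $r>m$. The $m$ independent columns of $\mathbf H_{\mathcal A\mathcal T}$ can be completed to an invertible matrix by $r-m$ columns of $\mathbf G_{\mathcal A\Lambda}$. A nonzero term in its determinant shows that $\mathcal A$ is exposed.

Put $N_*=\max_{i\in\mathcal A}N_i$. By (7),
$$
\sum_{i\in\mathcal A}N_i\le\sum_{j\in\mathcal T}(N-N_j),
\qquad N_*\le N-N_j\quad(j\in\mathcal T).
$$
We can therefore choose integers $a_i$ and $b_j$ with
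$$
N_i\le a_i\le N_*\le b_j\le N-N_j,
\qquad \sum_{i\in\mathcal A}a_i=\sum_{j\in\mathcal T}b_j. \tag{13}
$$
Indeed, the two sums range over the integers in $[\sum_iN_i,\ rN_*]$ and $[mN_*,\ \sum_j(N-N_j)]$, and these intervals meet. Apply Lemma 3 to these integers.

*Step 2: Parameters.* Introduce an auxiliary real number $\theta$, common to all clusters, and auxiliary real values for the nonconstant coefficients of the $p_{ij}$. Define their constant coefficients by
$$
p_{ij}(\theta)=h_{ij},\qquad i\in\mathcal A,\ j\in\mathcal T.
$$

For $k\in\mathcal U\setminus\mathcal A$, the vector $(\lambda_{ki})_i$ belongs to
$$
\mathcal E_k=\Big\{\lambda:\ \sum_{i\in\mathcal A}\lambda_ig_{i\ell}=0
\text{ for every }\ell\in\Lambda\text{ with }k\notin\mathcal R_\ell\Big\}.
$$
The map $\lambda\mapsto\sum_i\lambda_i\gamma_i$ is a linear bijection from $\mathcal E_k$ onto the space of rows having the zeros prescribed for $\gamma_k$. It is injective because the $\gamma_i$ are independent. It is surjective because, for generic $\gamma_i$, equation (12) holds for almost every such row.

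Choose a basis of $\mathcal E_k$ whose entries are integer polynomials in the entries of $\mathbf G_{\mathcal A\Lambda}$. Let $\mu_k$ be the coordinate vector of $(\lambda_{ki})_i$ in this basis. If all states reach all receivers, we may simply take $\mu_k=(\lambda_{ki})_i$.

The list $\varphi$ contains:

- for each cluster, all coefficients of its $p_{ij}$, the unconstrained entries of $\mathbf G_{\mathcal A\Lambda}$, the coordinates of the $\mu_k$, and the $h_{kj}$ for distinct $k,j\in\mathcal T$;
- for each transmitter $j$ outside all clusters, the $h_{kj}$ with $k\ne j$.

Each $\lambda_{ki}$ is now an integer polynomial in $\varphi$.

Distinct clusters use disjoint columns of $[\mathbf H\ \ \mathbf G]$. Consider the map from the gains and auxiliary values to $\omega$ and the unused gains, namely the blocks $\mathbf G_{\mathcal T\Lambda}$ and the gains of the free states. This map is rational and has a rational inverse. Outside null algebraic sets it is a diffeomorphism, so it preserves null sets. By Fubini's theorem, almost all gains admit auxiliary values for which $\omega$ is good. Fix such values. The matrices $\mathbf p$ and $\boldsymbol\nu$ retain their ranks when evaluated at $\omega$.

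*Step 3: Cancellation by a cluster.* Clearing denominators in Lemma 3, we may take $\boldsymbol\nu$ over $\mathbb Z[\varphi,\theta]$. Clearing the denominators of a right inverse gives a nonzero $\kappa\in\mathbb Z[\varphi]$ and a fixed $\mathbb Z[\varphi]$-linear map $\psi$ such that
$$
\boldsymbol\nu\psi(f)=\kappa f,\qquad \deg_\theta\psi(f)_i<N-a_i.
$$
Here $f$ ranges over the $(r-m)$-tuples of integer polynomials of degree less than $N$ in $\theta$, and $\psi(f)$ also has integer coefficients.

Every transmitter in the cluster knows $s=\mathbf G_{\mathcal A\Lambda}S_\Lambda'$. Applying Lemma 1 with $\mathcal M(N)$ to each coordinate of $\boldsymbol\nu s/\kappa$, they obtain
$$
\boldsymbol\nu s=\kappa(t+\Delta f+e).
$$
Put $v=\psi(f)$, so that $v_i$ is $(N-a_i)$-aligned. Let $\boldsymbol\nu^+$ be a right inverse of the real matrix $\boldsymbol\nu$.

The vector $\Delta v+\kappa\boldsymbol\nu^+(t+e)-s$ lies in the kernel of $\boldsymbol\nu$. This kernel is the column space of $\mathbf p=\mathbf H_{\mathcal A\mathcal T}$. The cluster can therefore define its cancellation signals $\hat C_j=O(\Delta q)$ by
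$$
\mathbf H_{\mathcal A\mathcal T}\hat C_{\mathcal T}+s=\Delta v+\kappa\boldsymbol\nu^+(t+e). \tag{14}
$$
These signals depend only on the states of the cluster.

*Step 4: Signals received from a cluster.* The contribution of the cluster and its states at receiver $k$ is
$$
\Gamma_k=\sum_{j\in\mathcal T}h_{kj}(\Delta x_j+\hat C_j)+\sum_{\ell\in\Lambda}g_{k\ell}S_\ell.
$$
There are three cases.

- For $i\in\mathcal A$, equation (14) gives $\Gamma_i\doteq\Delta(v_i+\sum_jp_{ij}x_j)$. By (13), each $p_{ij}x_j$ has degree less than $b_j-a_i+N_j\le N-a_i$ in $\theta$. The polynomial in parentheses is therefore $(N-N_i)$-aligned.
- For $k\in\mathcal U\setminus\mathcal A$, equation (12) gives $\Gamma_k=\sum_i\lambda_{ki}\Gamma_i$. The $\lambda_{ki}$ are fixed integer polynomials in $\varphi$, and only indices with $N_i\ge N_k$ occur. Hence $\Gamma_k\doteq\Delta\iota$ for an $(N-N_k)$-aligned $\iota$.
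- For $k\in\mathcal T$, the desired term is $\Delta\delta_kx_k$. Each other $h_{kj}x_j$ is $(N-N_k)$-aligned, since $N_j+N_k\le N$. The remaining terms, with $S_\ell$ replaced by $S_\ell'$, are known to transmitter $k$ and are placed in $B_k$.

*Step 5: The remaining signals.* If transmitter $j$ belongs to no cluster, then $h_{kj}x_j$ is $(N-N_k)$-aligned for every $k\ne j$, again because $N_j+N_k\le N$. At receiver $j$, it contributes the desired term $\Delta\delta_jx_j$.

For each free state $\ell$, there are constants $(\xi_{j\ell})_{j\in\mathcal T_\ell}$ with
$$
g_{k\ell}+\sum_{j\in\mathcal T_\ell}h_{kj}\xi_{j\ell}=0
\qquad\text{for all }k\notin\mathcal T_\ell.
$$
If $\mathcal R_\ell\subseteq\mathcal T_\ell$, take them to be zero. If $|\mathcal T_\ell|\ge K/2$, they exist because the system has full row rank. Transmitter $j\in\mathcal T_\ell$ adds $\xi_{j\ell}S_\ell'$ to its cancellation signal. At a receiver outside $\mathcal T_\ell$, the combined contribution is $g_{k\ell}(S_\ell-S_\ell')\doteq0$. At a receiver $k\in\mathcal T_\ell$, there is an additional multiple of $S_\ell'$, which is placed in $B_k$.

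Summing all contributions gives (6) at every receiver. Lemma 2 shows that $d\in\mathcal D$. $\blacksquare$
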